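\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\square$ \\}
\newtheorem{algo}[thm]{Algorithm}
\renewcommand\labelenumi{(\roman{enumi})}
\renewcommand\theenumi\labelenumi
\newcommand{\dd}{\mathrm{d}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{Topological Rigidity of Discrete-time Systems at Regular Equilibria with Controllable Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forward-flatness of a discrete-time system can be checked by two dual geometric tests. Their outcome is an integrable codistribution, which vanishes exactly for forward-flat systems. In this paper it is shown that its first integrals are rigid. We consider smooth or analytic submersive systems near an equilibrium where the linearization is controllable and the tests have constant ranks. Every equivalence of two such systems which is given by merely continuous functions of the state, the input and finitely many of its forward-shifts acts on these first integrals by a smooth, respectively analytic, diffeomorphism. Hence, the topological and the smooth classification of such systems under endogenous dynamic feedback coincide. For analytic systems, they also coincide with the analytic and the formal classification. It follows that continuous flat outputs do not enlarge the class of forward-flat systems at such equilibria, and that no system with fewer inputs than states is structurally stable. For analytic systems without the rank condition, the automatic analyticity still holds on an open dense set. Examples show that the classification theorem needs both hypotheses.
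\end{abstract}

\end{frontmatter}

\section{Introduction}

Flatness, introduced by Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, means that a control system is equivalent to a system without dynamics. For discrete-time systems, equivalence by means of forward-shifts leads to forward-flatness and to endogenous dynamic feedback, see e.g. \cite{KK} or \cite{ABM}. Forward-flatness can be checked with a sequence of distributions \cite{KDS} or with a sequence of codistributions \cite{KSS}, and Schrotshamer, Kolar and Sch\"oberl \cite{SKS} have proven that the two sequences annihilate each other. Thus, both tests compute the same object, an integrable codistribution $P$, and a smooth flat output exists if and only if $P=0$. This leaves open what a nonzero $P$ measures. Since it is obtained by differentiation, it might be an obstruction for smooth transformations only. Nonsmooth transformations are common in nonlinear control, also for the linearization of discrete-time systems \cite{SNT}.

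For systems without inputs, the regularity of the transformations is decisive. At a hyperbolic fixed point the Grobman--Hartman theorem removes every nonlinearity by a homeomorphism, whereas resonances obstruct a smooth and small divisors an analytic linearization. For control systems much less is known. The topological classification of linear systems is due to Willems \cite{Willems}. The closest earlier result is that of Baratchart and Pomet \cite{BP}: a continuous-time system which a continuous static feedback transforms into a linear controllable one is smoothly linearizable at generic points, and linearizable in a slightly weaker sense at every point. A Grobman--Hartman theorem does hold if the transformation may depend on the whole input signal \cite{BCP}. These results compare a system with a linear model. To our knowledge, the comparison of two arbitrary nonlinear systems has not been settled, either for static or for dynamic feedback.

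In the present contribution, we settle it for discrete-time systems with a controllable linearization, under the constant rank assumption of \cite{KDS}, \cite{KSS} and \cite{SKS}. The first integrals of $P$ form the state of a subsystem, which we call the core. We show that every continuous equivalence is automatically smooth on the core (Theorem \ref{thm:rigid}). Consequently, two such systems are topologically equivalent only if they are smoothly equivalent. For analytic systems, topological, formal, smooth and analytic equivalence are all the same (Theorem \ref{thm:class}). The result is sharp, since a function stays smooth under all continuous symmetries only if it is a function of the core state and its shifts (Proposition \ref{prop:sharp}). So the tests separate the flexible part of a system from its rigid part.

The proof starts from the matrix of repeated derivatives which links the two tests in \cite{SKS}. When the tests stop, a matrix of this kind has full rank. We use this to recover a state of the core from finitely many of its predecessors, a relation that survives continuous transformations. Going backwards along a periodic trajectory turns it into a functional equation, which forces smoothness. Two tools are borrowed. The regularity lemma for functional equations goes back to J\'arai \cite{Jarai94}, \cite{Jarai05}, and the propagation of jets along reachable sets follows the method of Segre sets in CR geometry \cite{BER}. The reduction to the core resembles Williams' amalgamation of one-sided subshifts \cite{Williams}. The classical model for our result is the fundamental theorem of projective geometry, see \cite{KMX} for a local version for continuous maps of flag manifolds.

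The paper is organized as follows: Section \ref{sec:sys} defines the notions of equivalence, and Section \ref{sec:tests} recalls the tests and constructs the core. The rigidity and classification theorems are proven in Section \ref{sec:main}. Section \ref{sec:further} derives consequences for flatness, symmetries and structural stability, and Section \ref{sec:ex} contains examples.

\section{Discrete-time Systems and Dynamic Equivalence}\label{sec:sys}

We study systems
\begin{equation}\label{eq:sys}
\Sigma:\quad x^{+}=f(x,u)
\end{equation}
with $\dim(x)=n\ge0$, $\dim(u)=m\ge1$, $f(0,0)=0$ and $\rk(\partial_{(x,u)}f)=n$. Objects that belong to a second system $\tilde\Sigma$ carry a tilde. The systems are either all smooth ($C^\infty$) or all real analytic, and ``of class $\cC$'' means smooth in the first case and analytic in the second. Unless another base point is named, all maps are germs at the origin.

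As in \cite{SKS}, we complete $\theta=f(x,u)$ by functions $\xi=h(x,u)$ with $h(0,0)=0$ to adapted coordinates $(\theta,\xi)$. In these coordinates we write
\[
x=p(\theta,\xi)\,,
\]
so that $p(\theta,\cdot)$ parameterizes the predecessors of the state $\theta$. A \emph{path} of length $N$ is a sequence of points $(x_t,u_t)$, $t=0,\dots,N-1$, with $x_{t+1}=f(x_t,u_t)$. It is determined by $x_0$ and the inputs $u_t$, or equally by $x_N$ and the values $\xi_t=h(x_t,u_t)$.

We call $\Sigma$ \emph{linearly controllable} if its linearization at the origin satisfies the Kalman rank condition. The linearization can then be steered from and to the origin in $n$ steps. Hence, for fixed $N\ge n$ and all paths near the origin,
\begin{subequations}\label{eq:ctrl}
\begin{align}
\rk(\partial_{(u_0,\dots,u_{N-1})}x_N)&=n\quad(x_0\text{ fixed}),\label{eq:fwd}\\
\rk(\partial_{(\xi_0,\dots,\xi_{N-1})}x_0)&=n\quad(x_N\text{ fixed}).\label{eq:bwd}
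\end{align}
\end{subequations}

The forward-shift $\delta$ acts on functions of finitely many of the variables $x,u,u_{[1]},u_{[2]},\dots$ by substituting $f(x,u)$ for $x$ and $u_{[j+1]}$ for $u_{[j]}$, where $u_{[0]}=u$.

\begin{defn}\label{def:eq}
A transformation $\Phi=(\phi,\psi)$ from $\Sigma$ to $\tilde\Sigma$ consists of functions
\[
\tilde x=\phi(x,u,\dots,u_{[r]})\,,\quad\tilde u=\psi(x,u,\dots,u_{[r]})
\]
which vanish at the origin and meet $\delta(\phi)=\tilde f(\phi,\psi)$. It is extended by $\tilde u_{[j]}=\delta^j(\psi)$. It is an equivalence if it has an inverse transformation from $\tilde\Sigma$ to $\Sigma$. An equivalence is called topological, smooth, analytic or formal if both transformations consist of continuous functions, smooth functions, analytic functions or formal power series, respectively.
\end{defn}

This is equivalence by endogenous dynamic feedback. Static feedback equivalence is the special case where $\phi=\phi(x)$ and $\psi=\psi(x,u)$, and the inverse has the same form. A system is \emph{forward-flat} if it is smoothly equivalent to the trivial system with $n=0$, whose input is then a flat output. Equivalences that also involve backward-shifts, as in \cite{DKS} or \cite{SKSb}, are not considered here.

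A \emph{prolongation} of $\Sigma$ has the state $(x,u)$ and the input $u_{[1]}$. It has the same functions and the same shift $\delta$ as $\Sigma$, and it inherits submersivity and linear controllability. After finitely many prolongations of $\Sigma$, a given transformation takes the form
\begin{equation}\label{eq:short}
\tilde x=\phi(x)\,,\quad\tilde u=\psi(x,u)\,.
\end{equation}
With $\eta=\tilde h(\phi,\psi)$, written in adapted coordinates, we then have
\begin{equation}\label{eq:pred}
\phi(p(\theta,\xi))=\tilde p(\phi(\theta),\eta(\theta,\xi))\,.
\end{equation}

\begin{lem}\label{lem:open}
For a topological equivalence of the form \eqref{eq:short}, we have $m=\tilde m$, and the maps $(\phi,\psi)$ and $\eta(\theta,\cdot)$ are open near the origin for all small $\theta$. For a formal equivalence, $m=\tilde m$ and $\partial_\xi\eta(0,0)$ is invertible.
\end{lem}

\begin{proof}
The inverse transformation expresses $\xi$ by $\tilde x,\tilde u,\dots,\tilde u_{[r]}$ for some $r$, that is, by $\eta$, $\phi(\theta)$ and $\delta(\psi),\dots,\delta^r(\psi)$. For $u_{[1]}=u_{[2]}=\dots=0$, all these arguments except $\eta$ depend on $\theta$ only. Thus, $\eta(\theta,\cdot)$ has a continuous left inverse, and $m\le\tilde m$. By symmetry $m=\tilde m$, and by invariance of domain $\eta(\theta,\cdot)$ is open. In the formal case we get a formal left inverse and differentiate at the origin.

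Finally, let $(x_0,u_0)$ be small, and freeze $\tilde u_{[1]},\dots,\tilde u_{[r]}$ at the values they take at $(x_0,u_0,0,0,\dots)$. The inverse transformation then becomes a continuous local section of $(\phi,\psi)$ through $(x_0,u_0)$. So $(\phi,\psi)$ is open.
\end{proof}

\section{Geometric Tests and the Core of a System}\label{sec:tests}

\subsection{The Tests}

We work with the codistribution-based test of \cite{KSS}.

\begin{algo}\label{alg}
Set $P_1=\spn\{\dd x\}$. For $k\ge1$, let $P_{k+1}^+$ be spanned by the 1-forms of $P_k\cap\spn\{\dd\theta\}$ and all their repeated Lie derivatives along the vector fields $\partial_\xi$. It has a basis which is independent of $\xi$, and replacing $\theta$ by $x$ in this basis gives $P_{k+1}$. Stop at the first $\bar k$ with $P_{\bar k+1}=P_{\bar k}$.
\end{algo}

We write $P=P_{\bar k}$ and $s=\dim(P)$. The equilibrium is called \emph{regular} if all codistributions $P_k\cap\spn\{\dd\theta\}$ and $P_{k+1}^+$ have pointwise constant dimension near it. This is the standing assumption of \cite{KSS}. Under this assumption, the $P_k$ are nested and integrable \cite[Propositions 13 and 14]{KSS}, and $\Sigma$ is forward-flat if and only if $P=0$. By \cite{SKS}, the annihilator of $P_k$ is the distribution $E_{k-1}$ of the test in \cite{KDS}. All points near a regular equilibrium are called \emph{regular points}.

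For an analytic system, the algorithm can be run without any rank assumption over the field of meromorphic germs. Indeed, the reduced echelon basis of $P_{k+1}^+$ is independent of $\xi$ because of the invariance. Only finitely many bases and minors are involved. So outside the zero set of a nonzero analytic function of $(x,u)$, the bases of all $P_k$ are defined and independent at $x$ and at $f(x,u)$, and all steps hold pointwise with locally constant dimensions. These points are called regular as well. They form an open dense set, on which the local proofs of nestedness and integrability apply unchanged.

A prolongation does not change $P$ and preserves regularity. Its first step yields $\spn\{\dd x\}$, and the further steps are those of $\Sigma$.

\subsection{The Core}

The next lemma describes one step of the test in terms of functions instead of 1-forms.

\begin{lem}\label{lem:graph}
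Let $(x_0,u_0)$ be a regular point. Let $c_k$ and $c_{k+1}$ be submersions of class $\cC$ with $P_k=\spn\{\dd c_k\}$ near $x_0$ and $P_{k+1}=\spn\{\dd c_{k+1}\}$ near $f(x_0,u_0)$. Then the components of $c_k$ split into $(c_k',c_k'')$ such that $(f,c_k')$ is a submersion and
\begin{equation}\label{eq:graph}
c_k''(x)=Q\big(c_{k+1}(f(x,u)),c_k'(x)\big)
\end{equation}
near $(x_0,u_0)$, with a map $Q(z^+,z')$ of class $\cC$. For some $\ell\ge1$, the matrix
\begin{equation}\label{eq:M}
M=\big[\partial_{z^+}\partial_{z'}^{\alpha}Q\big]_{|\alpha|\le\ell}\,,
\end{equation}
whose blocks are stacked vertically, has full column rank.
\end{lem}

\begin{proof}
Let $c_k'$ be a maximal set of components whose differentials are independent modulo $\dd\theta$, and include them among the coordinates $\xi$. Since $P_k\cap\spn\{\dd\theta\}$ has constant dimension, $\dd c_k''\in\spn\{\dd\theta,\dd c_k'\}$. So $c_k''=Q_0(\theta,c_k')$, and the intersection is spanned by the components of $\partial_\theta Q_0\,\dd\theta$. They lie in $P_{k+1}^+=\spn\{\dd c_{k+1}(\theta)\}$. Hence, $Q_0$ depends on $\theta$ only through $c_{k+1}$, which gives \eqref{eq:graph}. The repeated Lie derivatives of these 1-forms are the components of $\partial_{z^+}\partial_{z'}^\alpha Q\,\dd c_{k+1}(\theta)$. Finitely many of them span $P_{k+1}^+$ at $(x_0,u_0)$, which is the rank condition.
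\end{proof}

At a regular equilibrium we fix submersions $c_k$ with $c_k(0)=0$, and put $c=c_{\bar k}=c_{\bar k+1}$ and $\mu=\dim(c')$. By Lemma \ref{lem:graph}, the map $(c,c\circ f)$ is a submersion onto the manifold
\[
\Gamma=\{(z,z^+):\ z''=Q(z^+,z')\}
\]
of dimension $s+\mu$. Complete $z$ by $\mu$ functions $a$ to coordinates $(z,a)$ on $\Gamma$. Then $\Gamma$ is described by a system
\begin{equation}\label{eq:core}
z^+=F(z,a)\,,
\end{equation}
which we call the \emph{core} of $\Sigma$ (here $\mu=0$ is allowed). It is unique up to static feedback. The following proposition amounts to the repeated decompositions of \cite{KSD} and \cite{KSS}, carried out until they stop.

\begin{prop}\label{prop:core}
At a regular equilibrium, there is an equivalence of class $\cC$ with $z=c(x)$ from $\Sigma$ to the system which consists of the core \eqref{eq:core} and $m-\mu$ further inputs $e$ that do not act on it.
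\end{prop}

\begin{proof}
Suppose that $\Sigma$ is equivalent to a system $z^+=F_k(z,v)$ with $z=c_k(x)$ and $\dim(v)=m$, which is clear for $k=1$. Choose coordinates $z=(z_1,z_2)$ with $z_2=c_{k+1}(x)$. By \eqref{eq:graph}, the map $(c_k,c_k\circ f)$ is a submersion onto a manifold of the form
\[
\{(z,z^+):\ (z,z_2^+)\in\Lambda\}\,,
\]
on which $z_1^+$ is free. Because of the equivalence, $(z,F_k)$ is a submersion onto the same manifold.

Complete $z$ to coordinates $(z,a)$ on $\Lambda$, put $\bar u=z_1^+$, and choose functions $e$ such that $(z,a,\bar u,e)$ are coordinates on the $(z,v)$-space. With the new input $(a,\bar u,e)$, the system reads
\[
z_2^+=F(z_2,z_1,a)\,,\quad z_1^+=\bar u\,.
\]
The second equation only prolongs $z_1$. So the system is equivalent to the first equation with the state $z_2$ and the $m$ inputs $(z_1,a,e)$. This completes the induction. For $k=\bar k$ the block $z_1$ is empty, and the claim follows.
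\end{proof}

\section{Rigidity of the Core}\label{sec:main}

\subsection{Technical Results}

The first lemma is a case of J\'arai's regularity theory \cite{Jarai94}, \cite{Jarai05}. We prove it in the form in which it is needed.

\begin{lem}\label{lem:jarai}
Let $K\subset\mathbb R^n$ be a closed ball, and let $g$ be a continuous map defined near $K$. Assume that for every $x_0\in K$ an identity
\begin{equation}\label{eq:fe}
g(x)=H\big(g(p_1(x,y)),\dots,g(p_J(x,y))\big)
\end{equation}
holds for all $(x,y)$ near some point $(x_0,y_0)$. Here $H$ and the $p_i$ are smooth and may depend on $x_0$, and at $(x_0,y_0)$ we have $p_i\in\mathrm{int}(K)$ and $\rk(\partial_yp_i)=n$ for all $i$. Then $g$ is smooth on $\mathrm{int}(K)$.
\end{lem}

\begin{proof}
Fix $x_0$, and take small balls $U\ni x_0$ and $V\ni y_0$. For each $i$, the map $(x,y)\mapsto(x,p_i(x,y),y')$ is then a diffeomorphism of $U\times V$ onto an open set, where $y'$ denotes suitable components of $y$. Let $\rho\ge0$ be smooth with compact support in $V$ and integral $1$. Write $C^{k,1}$ for the maps whose derivatives of order $k$ are locally Lipschitz. If $b$ is bounded and measurable and $B\in C^{k,1}$, then
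\begin{equation}\label{eq:avg}
x\mapsto\int B(x,y)\,b(p_i(x,y))\,\rho(y)\,\dd y
\end{equation}
is in $C^{k,1}$. Indeed, after the change of variables $y\mapsto(p_i,y')$, the argument of $b$ no longer depends on $x$.

We first show that $g$ is Lipschitz on $K$. For $\varepsilon>0$, the number
\[
q_\varepsilon=\sup_{x,\bar x\in K}\frac{|g(x)-g(\bar x)|}{|x-\bar x|+\varepsilon}
\]
is finite. Let $\Lambda_0\ge1$ be a Lipschitz constant of all $p_i$, let $A_i$ be the derivative of $H$ w.r.t. its $i$th argument at the base point, and put $\Delta_i=g(p_i(x,y))-g(p_i(\bar x,y))$. Since $g$ is continuous, $U$ and $V$ can be chosen so small that
\[
\Big|g(x)-g(\bar x)-\sum_iA_i\Delta_i\Big|\le\frac{1}{2\Lambda_0}\max_i|\Delta_i|
\]
for $x,\bar x\in U$ and $y\in V$. The right-hand side is at most $\frac12q_\varepsilon(|x-\bar x|+\varepsilon)$. Now we integrate against $\rho$. By \eqref{eq:avg}, the integrals of the $\Delta_i$ are $O(|x-\bar x|)$ on a smaller ball $U'\ni x_0$. Therefore,
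\[
|g(x)-g(\bar x)|\le\big(C+\tfrac12q_\varepsilon\big)(|x-\bar x|+\varepsilon)
\]
on $U'$, with $C$ independent of $\varepsilon$. Finitely many balls $U'$ cover $K$, and points of $K$ which do not lie in a common ball have a distance bounded from below. It follows that $q_\varepsilon\le C'+\frac12q_\varepsilon$, with $C'$ independent of $\varepsilon$. So $q_\varepsilon\le2C'$, and $g$ is Lipschitz.

By Rademacher's theorem, $g$ has a bounded derivative $Dg$ almost everywhere in $K$. For each $x\in U$, it exists at all $p_i(x,y)$ for almost every $y$, because the $p_i(x,\cdot)$ are submersions. Differentiating \eqref{eq:fe} and integrating gives
\[
Dg(x)=\sum_i\int\partial_iH\,Dg(p_i)\,\partial_xp_i\,\rho\,\dd y\,,
\]
where $\partial_iH$ is evaluated as in \eqref{eq:fe}. If $g\in C^{k,1}$ on $\mathrm{int}(K)$, then the coefficients of $Dg(p_i)$ are in $C^{k,1}$, and \eqref{eq:avg} yields $Dg\in C^{k,1}$. The claim follows by induction on $k$.
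\end{proof}

The second lemma carries information from one time step to the next. We write $j^rg$ for the collection of the derivatives of $g$ of order at most $r$.

\begin{lem}\label{lem:jet}
Let $Q$ be of class $\cC$. Let $g=(g',g'')$ and $g^+$ be smooth maps near $x_0$ and $f(x_0,u_0)$, respectively, such that
\begin{equation}\label{eq:rel}
g''(x)=Q\big(g^+(f(x,u)),g'(x)\big)\,.
\end{equation}
Assume that at $(x_0,u_0)$ the matrix $\partial_\xi(g'\circ p)$ has full row rank and the matrix \eqref{eq:M} has full column rank.
\begin{enumerate}
\item For every $r\ge0$ there is a map $\Psi_r$ of class $\cC$ with
\[
(j^rg^+)(f(x,u))=\Psi_r\big(x,u,j^{r+\ell}g(x)\big)
\]
near $(x_0,u_0)$. If $f$ and $Q$ are analytic, this also holds for formal power series $g$ and $g^+$.
\item If $(x_0,u_0)$ is regular and $\dd g\in P_k$ near $x_0$, then $\dd g^+\in P_{k+1}$ near $f(x_0,u_0)$.
\end{enumerate}
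\end{lem}

\begin{proof}
By inverting a square submatrix of $\partial_\xi(g'\circ p)$, we get vector fields $v_i\in\spn\{\partial_\xi\}$ which are dual to the components of $g'$. Their coefficients are functions of class $\cC$ of $(x,u,j^1g(x))$, and they annihilate $g^+\circ f$. Applying them repeatedly to \eqref{eq:rel} gives
\[
(\partial_{z'}^\alpha Q)(g^+\circ f,g')=v^\alpha(g'')\,,\quad|\alpha|\le\ell\,.
\]
The right-hand sides are functions of class $\cC$ of $(x,u,j^\ell g(x))$. By the rank of $M$ and the implicit function theorem, we can solve for $g^+\circ f$. This gives $\Psi_0$, and differentiating w.r.t. $\theta$ gives $\Psi_r$. All these operations are valid for formal series as well, which proves (i).

For (ii), the differential of \eqref{eq:rel} is
\[
\dd g''-\partial_{z'}Q\,\dd g'=\partial_{z^+}Q\,\dd(g^+\circ f)\,.
\]
So these 1-forms lie in $P_k\cap\spn\{\dd\theta\}$. Their Lie derivatives along the $v_i$ show that all components of $M\,\dd(g^+\circ f)$ lie in $P_{k+1}^+$. Since $M$ has a left inverse, $\dd(g^+\circ f)\in P_{k+1}^+$.
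\end{proof}

\subsection{Main Result}

\begin{thm}\label{thm:rigid}
Let $\Sigma$ be linearly controllable, and let $\Phi=(\phi,\psi)$ be a topological equivalence from $\Sigma$ to $\tilde\Sigma$.
\begin{enumerate}
\item If both equilibria are regular, then
\begin{equation}\label{eq:chi}
\tilde c\circ\phi=\chi\circ c
\end{equation}
with a map $\chi$ of class $\cC$. For analytic systems, the same holds for every formal equivalence $\Phi$.
\item Let both systems be analytic, with no rank assumption. Then the following holds on an open dense subset of a neighborhood of the origin in the domain of $\phi$. For every local analytic submersion $\tilde c$ with $\tilde P=\spn\{\dd\tilde c\}$, the map $\tilde c\circ\phi$ is analytic and $\dd(\tilde c\circ\phi)\in P$.
\end{enumerate}
\end{thm}

\begin{proof}
After prolonging $\Sigma$, we may assume \eqref{eq:short}. We may also assume $\tilde s\ge1$. Put $N=n+1$. Steps 1 to 5 treat a topological equivalence, and Step 6 a formal one.

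\emph{Step 1: Choice of a periodic trajectory.} We use a closed path $(x_t^*,u_t^*)$, $t\in\mathbb Z/N\mathbb Z$, near the origin, all of whose points are mapped by $(\phi,\psi)$ to regular points of $\tilde\Sigma$. In case (i) we take the equilibrium.

In case (ii), the initial states of such paths are dense near the origin. To see this, note that by \eqref{eq:fwd} the equation $x_N=x_0$ can be solved for $n$ components of $u_1,\dots,u_n$. So the closed paths form a manifold $\Pi$, on which $(x_0,u_0)$ is a submersion. The cyclic shift is a local diffeomorphism of $\Pi$, and hence every $(x_t,u_t)$ is a submersion on $\Pi$. By Lemma \ref{lem:open}, the preimage of the regular points of $\tilde\Sigma$ under $(\phi,\psi)$ is open and dense. Thus, the required paths are dense in $\Pi$. It suffices to prove (ii) near the initial state of each of them.

Choose submersions $\tilde c_t$ with $\tilde P=\spn\{\dd\tilde c_t\}$ near $\phi(x_t^*)$, and put $g_t=\tilde c_t\circ\phi$. In case (i), take $\tilde c_t=\tilde c$. Lemma \ref{lem:graph}, applied to the last step of the test for $\tilde\Sigma$, gives
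\begin{equation}\label{eq:relt}
g_t''(p(\theta,\xi))=Q_t\big(g_{t+1}(\theta),g_t'(p(\theta,\xi))\big)
\end{equation}
on a neighborhood $\mathcal N_t$ of $(x_t^*,u_t^*)$, where the matrix \eqref{eq:M} of $Q_t$ has full column rank. Moreover,
\begin{equation}\label{eq:openmap}
\xi\mapsto g_t'(p(\theta,\xi))\ \text{ is open for each }\theta\,.
\end{equation}
Indeed, by \eqref{eq:pred} this map is the composition of the open map $\eta(\theta,\cdot)$ with the submersion $\tilde c_t'(\tilde p(\phi(\theta),\cdot))$.

\emph{Step 2: A state is recovered from its predecessors.} Let $(\theta_0,\xi^0)\in\mathcal N_t$. We claim that there are points $\xi^1,\dots,\xi^{\tilde s}$ arbitrarily close to $\xi^0$ and a map $G$ of class $\cC$ such that
\begin{equation}\label{eq:G}
g_{t+1}(\theta)=G\big(g_t(p(\theta,\zeta^1)),\dots,g_t(p(\theta,\zeta^{\tilde s}))\big)
\end{equation}
for all $\theta$ near $\theta_0$ and all $\zeta^i$ near $\xi^i$.

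Put $z_0^+=g_{t+1}(\theta_0)$. As $\xi$ runs through a small ball around $\xi^0$, the values $z'=g_t'(p(\theta_0,\xi))$ fill an open set by \eqref{eq:openmap}. A vector which lies in the kernel of $\partial_{z^+}Q_t(z_0^+,z')$ for all $z'$ in this set lies in the kernel of $M$, and is therefore zero. So already $\tilde s$ of these kernels, say those at $z_i'=g_t'(p(\theta_0,\xi^i))$, have a trivial intersection. Then
\[
(z^+,z_1',\dots,z_{\tilde s}')\mapsto\big(z_i',Q_t(z^+,z_i')\big)_{i=1,\dots,\tilde s}
\]
is an immersion at the corresponding point. Let $G$ be the $z^+$-component of a local left inverse. Now \eqref{eq:G} follows from \eqref{eq:relt} and the continuity of $g_t$ and $g_{t+1}$.

\emph{Step 3: Smoothness.} Let $K$ be a sufficiently small closed ball around $x_0^*=x_N^*$. By \eqref{eq:bwd} and the implicit function theorem, every $x\in K$ is the end state of a path of length $N$ which starts exactly at $x_0^*$ and whose $t$th point lies in $\mathcal N_t$. Fix $x$ and such a path. Every path with end state $x$ and sufficiently close parameters $\xi_0,\dots,\xi_{N-1}$ also runs through the sets $\mathcal N_t$, and it starts in $\mathrm{int}(K)$.

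Apply Step 2 at $x$, then at each of the $\tilde s$ predecessors obtained, and so on for $N$ generations. In each generation we choose the parameters close to those of the fixed path. Composing the identities \eqref{eq:G} yields an identity \eqref{eq:fe} for $g_0=g_N$ near $x$, with $H$ of class $\cC$. Here $y$ collects the parameters $\zeta$ of the whole tree, and the $p_i(x,y)\in\mathrm{int}(K)$ are the initial states of its $\tilde s^N$ branches. By \eqref{eq:bwd}, we have $\rk(\partial_yp_i)=n$. Lemma \ref{lem:jarai} shows that $g_0$ is smooth near $x_0^*$. In the same way, every $g_t$ is smooth near $x_t^*$.

We shrink the sets $\mathcal N_t$ accordingly, and call a point of $\mathcal N_t$ \emph{good} if $\partial_\xi(g_t'\circ p)$ has full row rank there. Good points form an open set, which is dense by \eqref{eq:openmap} and Sard's theorem. Lemma \ref{lem:jet} applies at each of them.

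\emph{Step 4: Analyticity.} Let the systems be analytic. On the manifold of all paths of length $N$, the maps $(x_t,u_t)$ and $x_N$ are submersions. So near the closed path, the paths which consist of good points are open and dense. Their end states form an open dense subset $O$ of a neighborhood of $x_0^*$.

Take such a path, keep its initial state $x_0$ fixed, and vary the inputs. Applying Lemma \ref{lem:jet}(i) $N$ times gives
\begin{equation}\label{eq:segre}
g_0(x_N)=\Psi\big(u_0,\dots,u_{N-1},j^{N\ell}g_0(x_0)\big)
\end{equation}
with an analytic map $\Psi$ and a common $\ell$. The last argument is a constant. By \eqref{eq:fwd}, the map from the inputs to $x_N$ has an analytic local right inverse. Hence, $g_0$ is analytic on $O$.

Now take the identity \eqref{eq:fe} of Step 3 at $x=x_0^*$, with $K$ so small that $O\cap K$ is dense in $K$. Since the $p_i(x_0^*,\cdot)$ are submersions, we can fix $y$ such that all $p_i(x_0^*,y)$ lie in $O$. The right-hand side of \eqref{eq:fe} is then analytic near $x_0^*$, and so is $g_0$. The same holds for every $g_t$.

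\emph{Step 5: Dependence on the core only.} We claim that for all $k$ and $t$, we have $\dd g_t\in P_k$ on an open dense subset of a neighborhood of $x_t^*$. This is clear for $k=1$. The points which are both good and regular for $\Sigma$ are open and dense in $\mathcal N_t$, and $f$ is an open map. So Lemma \ref{lem:jet}(ii) leads from $(k,t)$ to $(k+1,t+1)$. Since $t$ is cyclic, the claim follows by induction. With $k=\bar k$, this proves (ii). In case (i), continuity gives $\dd g_0\in\spn\{\dd c\}$ near the origin, which is \eqref{eq:chi}.

\emph{Step 6: Formal equivalences.} The formal series $g=\tilde c\circ\phi$ satisfies \eqref{eq:rel} with $g^+=g$. By \eqref{eq:pred} and Lemma \ref{lem:open}, the matrix $\partial_\xi(g'\circ p)$ has full row rank at the origin. So \eqref{eq:segre} holds along the equilibrium as an identity of formal series. Substituting an analytic right inverse of the map from the inputs to $x_N$ shows that $g$ converges. Step 5 then applies as before.
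\end{proof}

The classification now follows quickly.

\begin{thm}\label{thm:class}
Let $\Sigma$ and $\tilde\Sigma$ be linearly controllable systems with regular equilibria. The following statements are equivalent:
\begin{enumerate}
\item The systems are topologically equivalent.
\item The systems are smoothly equivalent.
\item We have $m=\tilde m$, and the cores are related by a static feedback of class $\cC$.
\end{enumerate}
For analytic systems, these statements are also equivalent to analytic equivalence and to formal equivalence.
\end{thm}

\begin{proof}
By Proposition \ref{prop:core}, statement (iii) yields an equivalence of class $\cC$. It is in particular smooth and topological, and in the analytic case also formal.

Conversely, let $\Phi$ be a topological equivalence, or a formal equivalence of analytic systems. Then $m=\tilde m$ by Lemma \ref{lem:open}. Theorem \ref{thm:rigid}, applied to $\Phi$ and to its inverse, gives maps $\chi$ and $\tilde\chi$ of class $\cC$. They are inverse to each other, because $c$ and $\tilde c$ are submersions. Since $\Phi$ commutes with the shift,
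\[
(\tilde c,\delta(\tilde c))\circ\Phi=\big(\chi\circ c,\chi\circ\delta(c)\big)\,.
\]
So $\chi\times\chi$ maps $\Gamma$ into $\tilde\Gamma$, and likewise $\tilde\chi\times\tilde\chi$ maps $\tilde\Gamma$ into $\Gamma$. In the coordinates $(z,a)$ and $(\tilde z,\tilde a)$, this diffeomorphism of $\Gamma$ onto $\tilde\Gamma$ is a static feedback between the cores.
\end{proof}

\section{Further Properties}\label{sec:further}

We first return to flatness. The next statement needs no controllability assumption.

\begin{cor}\label{cor:flat}
Let $\tilde\Sigma$ be topologically equivalent to a trivial system. If its equilibrium is regular, then it has a flat output of class $\cC$. If it is analytic, then $\tilde P=0$ even without a rank assumption.
\end{cor}

\begin{proof}
A trivial system $\Sigma$ is linearly controllable and regular, with $P=0$. By Theorem \ref{thm:rigid}, the map $\tilde c\circ\phi$ is constant on some open set. It is also open by Lemma \ref{lem:open}, so $\tilde s=0$. In the regular case, Proposition \ref{prop:core} provides the flat output.
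\end{proof}

Next, we show that the tests detect all of the rigidity. We call a smooth function $\lambda(x,u,\dots,u_{[r]})$ \emph{rigid} if $\lambda\circ\Phi$ is smooth for every topological equivalence $\Phi$ of $\Sigma$ with itself.

\begin{prop}\label{prop:sharp}
Let $\Sigma$ be linearly controllable with a regular equilibrium. A smooth function is rigid if and only if it is a smooth function of $c$ and its forward-shifts. In particular, $\Sigma$ is forward-flat if and only if all rigid functions are constant.

If $\mu=m$, then every topological equivalence between $\Sigma$ and another such system is itself of class $\cC$. This applies to every single-input system of this kind that is not forward-flat.
\end{prop}

\begin{proof}
By \eqref{eq:chi}, we have $\delta^j(\tilde c)\circ\Phi=\chi\circ\delta^j(c)$. So all smooth functions of $c$ and its shifts are rigid. In the coordinates of Proposition \ref{prop:core}, these are exactly the functions which are independent of $e$ and its shifts, because $a$ is a function of $z$ and $z^+$.

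Conversely, suppose that the derivative of $\lambda$ w.r.t. some $e^i_{[j]}$ is not the zero germ. Choose points $w_\nu\to0$ at which this derivative is nonzero. By small perturbations, we can arrange that the values at the $w_\nu$ of those shifts of $e^i$ which occur in $\lambda$ are nonzero and all distinct. These values accumulate only at $0$. So the numbers $\tau_\nu=e^i_{[j]}(w_\nu)$ lie in disjoint small open intervals which contain neither $0$ nor any of the other values. Let $\kappa$ be a homeomorphism of $\mathbb R$ which is the identity outside these intervals, fixes every $\tau_\nu$, and has two different one-sided derivatives there. Replacing $e^i$ by $\kappa(e^i)$ is a topological equivalence $\Phi$, and $\lambda\circ\Phi$ is not differentiable at any $w_\nu$. So $\lambda$ is not rigid.

If $\mu=m$, then also $\tilde\mu=m$ by Theorem \ref{thm:class}, and there are no inputs $e$ or $\tilde e$. The variables of each system are then functions of class $\cC$ of its core state and the shifts thereof. Hence, $\Phi$ and its inverse are of class $\cC$. Finally, if $s\ge1$ then $\mu\ge1$, since otherwise $\delta(c)=F(c)$ would contradict \eqref{eq:fwd}.
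\end{proof}

For smooth feedback, a count of parameters shows that functional moduli must occur, see \cite{Jak} for the continuous-time case. By Theorem \ref{thm:class}, they are topological invariants, even under dynamic feedback.

\begin{cor}\label{cor:stab}
Let $1\le m<n$. For all large $k$, there is an open dense set $\mathcal G$ of $k$-jets of maps $f$ with $f(0,0)=0$ such that the jets of the systems in any one topological equivalence class meet $\mathcal G$ in a set of measure zero. In particular, no system is structurally stable: arbitrarily small polynomial perturbations of degree at most $k$, which preserve the equilibrium, change its class.
\end{cor}

\begin{proof}
The linearly controllable systems with $\rk(\partial_uf)=m$ form an open dense set of jets. For them, $P_1\cap\spn\{\dd\theta\}$ has the constant dimension $n-m\ge1$, and the state splits such that $x''=Q(\theta,x')$ with $\dim(x')=m$. For $k>n$, let $\mathcal G$ be the open subset on which \eqref{eq:M}, with $\ell=n$, has rank $n$ at the origin. Let $\sigma$ be a component of $x'$, and let $\theta_1,\dots,\theta_n$ be the components of $\theta$. Adding $\varepsilon\sum_{j=1}^n\theta_j\sigma^j$ to a component of $Q$ adds $\varepsilon\,\mathrm{diag}(1!,\dots,n!)$ to an $n\times n$ submatrix of $M$ at the origin. So $\mathcal G$ is dense.

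A system whose jet lies in $\mathcal G$ is regular with $P=P_1$, and it is its own core. By Theorem \ref{thm:class}, the jets in $\mathcal G$ of topologically equivalent systems lie in one orbit of the Lie group of $k$-jets of static feedback transformations. Put $d_\nu=\binom{\nu+k}{k}-1$. The group has dimension $nd_n+md_{n+m}$, and the jet space has dimension $nd_{n+m}$. The latter is larger for all large $k$, so the orbits have measure zero.
\end{proof}

\section{Examples}\label{sec:ex}

In this section, subscripts denote components.

\subsection{Academic Example}

For a smooth function $\beta$ with $\beta(0,0)=1$, consider the linearly controllable system
\begin{equation}\label{eq:ex}
\begin{aligned}
x_1^+&=x_2+x_1u_1\beta(x_1,u_1)\,,&x_2^+&=u_1\,,\\
x_3^+&=x_4+x_1u_1\,,&x_4^+&=u_2\,.
\end{aligned}
\end{equation}
With $\xi=(x_1,x_3)$, the intersection $P_1\cap\spn\{\dd\theta\}$ is spanned by
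\[
\dd\theta_1-\xi_1\partial_{\theta_2}\big(\theta_2\beta(\xi_1,\theta_2)\big)\dd\theta_2\,,\quad\dd\theta_3-\xi_1\dd\theta_2\,.
\]
The Lie derivative of either 1-form along $\partial_{\xi_1}$ adds $\dd\theta_2$. In the next two steps, only the first 1-form remains in the intersection. Thus, the equilibrium is regular and
\[
P_2=\spn\{\dd x_1,\dd x_2,\dd x_3\}\,,\quad P=\spn\{\dd x_1,\dd x_2\}\,.
\]
The first two equations of \eqref{eq:ex} form the core.

The remaining part is flexible. For every homeomorphism germ $\kappa$ of $(\mathbb R,0)$, the substitution
\[
\tilde x_3=\kappa(x_3)\,,\quad\tilde x_4=\kappa(x_4+x_1u_1)-x_1u_1\,,
\]
together with $\tilde u_2=\delta(\tilde x_4)$, is a topological equivalence of \eqref{eq:ex} with itself.

The core, in contrast, retains the whole function $\beta$. Suppose that the systems with $\beta$ and $\tilde\beta$ are topologically equivalent. By Theorem \ref{thm:class}, their cores are related by a smooth static feedback with state transformation $\chi$. It preserves the line $x_1=0$ of successors of the origin and the line $x_2=0$ of its predecessors. The point $(x_1,x_2)$ has exactly one predecessor on the first line, namely $(0,x_1)$, and exactly one successor on the second, namely $(x_2,0)$. Writing $\chi(0,t)=(0,\gamma(t))$, we conclude that
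\begin{equation}\label{eq:diag}
\chi(x_1,x_2)=(\gamma(x_1),\gamma(x_2))\,,\quad\tilde u_1=\gamma(u_1)\,.
\end{equation}
The first system equation then requires
\begin{multline*}
\gamma\big(x_2+x_1u_1\beta(x_1,u_1)\big)\\
=\gamma(x_2)+\gamma(x_1)\gamma(u_1)\tilde\beta(\gamma(x_1),\gamma(u_1))\,.
\end{multline*}
Applying $\partial_{x_1}\partial_{u_1}$ at $x_1=u_1=0$ gives $\gamma'(x_2)=\gamma'(0)^2$, so $\gamma$ is the identity. Hence, two systems \eqref{eq:ex} are topologically equivalent only if $\beta=\tilde\beta$ as germs, and by Corollary \ref{cor:flat} none of them has a continuous flat output.

\subsection{The Role of the Assumptions}

Regularity cannot be dropped from Theorem \ref{thm:class}. For $k=1$ and $k=3$, consider the analytic and linearly controllable systems
\[
\Sigma_k:\quad x_1^+=x_2\exp\big((x_1u)^k/k\big)\,,\quad x_2^+=u\,.
\]
With $\xi=x_1$ we get $x_2=\theta_1\exp(-(\xi\theta_2)^k/k)$. So $P=\spn\{\dd x\}$ generically, but the rank of $M$ drops at the origin. Raising $x_1$, $x_2$ and $u$ to the third power is a topological equivalence from $\Sigma_3$ to $\Sigma_1$. In accordance with Theorem \ref{thm:rigid}(ii), its inverse is analytic on an open dense set.

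A smooth equivalence, however, does not exist. By Theorem \ref{thm:rigid}(ii) and continuity it would be static, and the argument above shows that it would have the form \eqref{eq:diag}. Then
\[
\gamma\big(x_2\exp((x_1u)^3/3)\big)=\gamma(x_2)\exp\big(\gamma(x_1)\gamma(u)\big)\,.
\]
Applying $\partial_{x_1}\partial_u$ at $x_1=u=0$ gives $0=\gamma(x_2)\gamma'(0)^2$, which is impossible for a diffeomorphism $\gamma$.

Linear controllability cannot be dropped either. The systems $x^+=x/2$ and $x^+=x/3$, each with an input that does not act, have regular equilibria. They are topologically equivalent by $\tilde x=\mathrm{sign}(x)|x|^{\log3/\log2}$. For a smooth transformation, the condition $\delta(\phi)=\phi/3$ forces $\dd\phi(0)=0$, so it has no smooth inverse.

\section{Conclusion}

We have shown that the codistribution at which the dual tests for forward-flatness stop has a topological meaning. For linearly controllable systems at regular equilibria, its first integrals and their forward-shifts generate exactly those functions which stay smooth under all continuous symmetries. As a consequence, the topological and the smooth classification of such systems under endogenous dynamic feedback agree, and for analytic systems they also agree with the analytic and the formal one. At singular equilibria of linearly controllable analytic systems, continuous equivalences are still analytic on the core on an open dense set, but the classifications can differ. The proof uses that an equivalence with forward-shifts maps predecessors to predecessors. It therefore says nothing about equivalences that combine forward- and backward-shifts, or about continuous-time systems.

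\end{document}
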